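# Exact Verifiability of Argumentation Semantics: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Verification classes measure how much of an argumentation framework, beyond its conflict-free sets, a semantics has to inspect. Baumann, Linsbichler and Woltran proved that every rational semantics has an exact, that is, minimal sufficient, class in their hierarchy of 15 classes. Working like them with finite frameworks, we determine all sets of exact classes that a rational semantics can have. There are precisely 24. Nine of them contain more than one class, and the largest contains six. Weakly admissible and weakly preferred semantics each have four exact classes. Adding nine explicit classes gives every rational semantics a least sufficient class, and no smaller extension of the hierarchy does so. Finally, we remove the rationality assumption. With a second coordinate for attacks among self-attacking arguments, every semantics has a least sufficient class among 168, all of which occur. The class of cf2 is the most informative one.

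## Introduction

Abstract argumentation frameworks (AFs) represent a dispute as a directed graph of arguments and attacks (Dung 1995). A semantics selects the sets of arguments that may be accepted together. Many semantics have been proposed, and comparing them by general criteria has become a subject of its own (Baroni and Giacomin 2007).

One such criterion is *verifiability*, due to Baumann, Linsbichler and Woltran (2016), henceforth BLW; see also (Baumann 2020, Section 6.2). A verification class reveals the conflict-free sets of an AF together with some information about their neighborhoods. There are 15 classes, partially ordered by informativeness. A class is *exact* for a semantics if it suffices to compute the extensions and no class below it does. The main theorem of BLW says that an exact class exists for every *rational* semantics, that is, every semantics that ignores attacks between distinct self-attacking arguments. We know of no stronger general result.

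Does an exact class tell us what information a semantics needs? Three issues stand in the way.

1. A minimal class need not be a least one. Consider a semantics that ignores self-attacking arguments altogether. It can recover all relevant attacks from the ranges of singletons, and equally well from their anti-ranges. Neither kind of information is indispensable.
2. The classes are not independent. Verifiability by two classes sometimes forces verifiability by a class below both, and sometimes does not. The order alone does not tell these cases apart.
3. Non-rational semantics such as cf2 are not classified at all. BLW leave their treatment to future work.

We address all three issues. We first show that two AFs which a class cannot distinguish are linked, up to attacks among self-attacking arguments, by elementary changes of seven kinds. We call these changes *moves* and determine all dependencies between them. This gives our main theorem (Theorem 2): on finite AFs, precisely 24 sets occur as the set of exact classes of a rational semantics. The semantics classified by BLW have one exact class each. The weakly admissible and weakly preferred semantics of Baumann, Brewka and Ulbricht (2020) have four.

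We then enlarge the hierarchy to 24 classes, so that every rational semantics has a least sufficient class, and prove that this number is optimal (Theorem 3). The new classes are described by kernels, a device we take from work on strong equivalence (Oikarinen and Woltran 2011). In the last part we add information about attacks among self-attacking arguments and obtain the corresponding classification for all semantics (Theorem 4).

## Preliminaries

An AF is a pair $F=(A,R)$, where $A=A(F)$ is a finite subset of an infinite universe and $R\subseteq A\times A$. We write $a\to b$ for $(a,b)\in R$. The *range* $S^+_F$ of $S\subseteq A$ consists of $S$ and the arguments attacked by $S$. The *anti-range* $S^-_F$ consists of $S$ and its attackers. A set is *conflict-free* if there is no attack within it, and $\mathit{cf}(F)$ is the family of these sets.

Let $L$ be the set of self-attacking arguments and $N=A\setminus L$. The *core* $F^\circ$ and the *loop part* $F^\bullet$ are the restrictions of $F$ to $N$ and to $L$. Deleting from $F$ all attacks between distinct members of $L$ gives $F^*$. Two distinct arguments are *compatible* if they form a conflict-free set.

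### Semantics

A semantics $\sigma$ maps each AF $F$ to a family $\sigma(F)$ of subsets of $A(F)$. It is *rational* if $\sigma(F)=\sigma(F^*)$ for all $F$.

The naive extensions $\mathit{na}(F)$ are the maximal conflict-free sets. We need the stable, stage, admissible, preferred, ideal, semi-stable, eager, grounded, strongly admissible and complete semantics only in Corollary 1, with the definitions given in BLW. Three further semantics are defined as follows.

- Let $F^S$ be the restriction of $F$ to $A\setminus S^+_F$. A set $S$ is *weakly admissible*, written $S\in \mathit{ad}^w(F)$, if it is conflict-free and none of its attackers belongs to a member of $\mathit{ad}^w(F^S)$. The *weakly preferred* extensions are the maximal weakly admissible sets (Baumann, Brewka and Ulbricht 2020).
- If $F$ is empty or strongly connected, then $\mathit{cf2}(F)=\mathit{na}(F)$. Otherwise, $S\in \mathit{cf2}(F)$ iff for each strongly connected component $C$, the set $S\cap C$ is a cf2 extension of the restriction of $F$ to the members of $C$ not attacked by $S\setminus C$ (Baroni, Giacomin and Guida 2005).

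### Verification Classes

The following notions are from BLW. The *basic neighborhood functions* $\mathfrak r^x(P,Q)$ are:

| $x$ | $\epsilon$ | $+$ | $-$ | $\pm$ | $\mp$ | $\cap$ | $\cup$ | $\Delta$ |
|---|---|---|---|---|---|---|---|---|
| $\mathfrak r^x(P,Q)$ | $\emptyset$ | $P$ | $Q$ | $P\setminus Q$ | $Q\setminus P$ | $P\cap Q$ | $P\cup Q$ | $(P\cup Q)\setminus(P\cap Q)$ |

A *neighborhood function* is a tuple of basic ones, named by concatenating their names. It induces the *verification class*
$$F\mapsto\widetilde F^x=\{(S,\mathfrak r^x(S^+_F,S^-_F))\mid S\in \mathit{cf}(F)\}.$$
We write $x\succeq y$ if $\mathfrak r^y(P,Q)$ is a function of $\mathfrak r^x(P,Q)$. Up to mutual $\succeq$ there are 15 neighborhood functions, listed in Table 1 below.

Write $F\sim_xG$ if $A(F)=A(G)$ and $\widetilde F^x=\widetilde G^x$. A semantics $\sigma$ is *$x$-verifiable* if $\sigma(F)$ is a function of $(\widetilde F^x,A(F))$, or equivalently, if $F\sim_xG$ implies $\sigma(F)=\sigma(G)$. We call $x$ an *exact class* of $\sigma$ if it is $\preceq$-minimal with this property.

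**Theorem 1** (BLW, Theorem 4). *Every rational semantics has at least one exact class.*

## Comparing Verification Classes

In this section we describe the relations $\sim_x$ in terms of single attacks.

**Definition 1.** For distinct arguments $a,b$, the *state* $t_F(a,b)$ is

- $0$ if neither attacks the other,
- $\mathsf o$ (outgoing) if only $a\to b$ holds,
- $\mathsf i$ (incoming) if only $b\to a$ holds,
- $\mathsf m$ (mutual) if both hold.

The states $\mathsf o$ and $\mathsf i$ are *one-way*. We order the states with $0$ at the bottom, $\mathsf m$ at the top, and $\mathsf o,\mathsf i$ incomparable. For $b\notin S$, put $t_F(S,b)=\bigvee_{a\in S}t_F(a,b)$.

Thus $t_F(S,b)$ records whether $b$ lies in $S_F^+$ and whether it lies in $S_F^-$. A basic function $x$ returns $b$ precisely if this state belongs to a set $D_x$, where $D_\epsilon=\emptyset$ and
$$D_+=\{\mathsf o,\mathsf m\},\quad D_-=\{\mathsf i,\mathsf m\},\quad D_\pm=\{\mathsf o\},\quad D_\mp=\{\mathsf i\},$$
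$$D_\cap=\{\mathsf m\},\quad D_\cup=\{\mathsf o,\mathsf i,\mathsf m\},\quad D_\Delta=\{\mathsf o,\mathsf i\}.$$
A tuple $x=x_1\dots x_n$ defines a partition $\pi_x$ of the states: two states share a block if no $D_{x_j}$ separates them. Table 1 shows that we obtain all 15 partitions of a four-element set.

The value $\mathfrak r^x(P,Q)$ specifies exactly the $\pi_x$-block of the membership pattern of each element in $P$ and $Q$. Hence $x\succeq y$ iff $\pi_x$ refines $\pi_y$.

Seven functions receive the short names $\alpha,\alpha',\beta,\beta',\gamma,\delta,\omega$. Let $\mathcal M$ be the set of these seven, and let $K_x=\{\mu\in\mathcal M\mid\mu\succeq x\}$. The first six merge one pair of states each, and every pair occurs. Therefore $x\succeq y$ iff $K_x\subseteq K_y$.

| $x$ | non-singleton blocks of $\pi_x$ | $K_x$ |
|---|---|---|
| $+-$ | none | $\emptyset$ |
| $\alpha={+\pm}$ | $\{0,\mathsf i\}$ | $\{\alpha\}$ |
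| $\alpha'={-\mp}$ | $\{0,\mathsf o\}$ | $\{\alpha'\}$ |
| $\beta={+\mp}$ | $\{\mathsf o,\mathsf m\}$ | $\{\beta\}$ |
| $\beta'={-\pm}$ | $\{\mathsf i,\mathsf m\}$ | $\{\beta'\}$ |
| $\gamma={\pm\mp}$ | $\{0,\mathsf m\}$ | $\{\gamma\}$ |
| $\delta={\cap\cup}$ | $\{\mathsf o,\mathsf i\}$ | $\{\delta\}$ |
| $\omega=\cup$ | $\{\mathsf o,\mathsf i,\mathsf m\}$ | $\{\beta,\beta',\delta,\omega\}$ |
| $+$ | $\{0,\mathsf i\},\{\mathsf o,\mathsf m\}$ | $\{\alpha,\beta\}$ |
| $-$ | $\{0,\mathsf o\},\{\mathsf i,\mathsf m\}$ | $\{\alpha',\beta'\}$ |
| $\pm$ | $\{0,\mathsf i,\mathsf m\}$ | $\{\alpha,\beta',\gamma\}$ |
| $\mp$ | $\{0,\mathsf o,\mathsf m\}$ | $\{\alpha',\beta,\gamma\}$ |
| $\cap$ | $\{0,\mathsf o,\mathsf i\}$ | $\{\alpha,\alpha',\delta\}$ |
| $\Delta$ | $\{0,\mathsf m\},\{\mathsf o,\mathsf i\}$ | $\{\gamma,\delta\}$ |
| $\epsilon$ | $\{0,\mathsf o,\mathsf i,\mathsf m\}$ | $\mathcal M$ |

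*Table 1: The 15 neighborhood functions.*

*Reversal* exchanges $\mathsf o$ and $\mathsf i$. It exchanges $+$ with $-$, $\pm$ with $\mp$, $\alpha$ with $\alpha'$, and $\beta$ with $\beta'$, and it fixes the other seven functions. The *dual* of a statement is obtained by reversal.

**Definition 2.** The *column* of $\ell\in L$ is the map $f_\ell$ on $N$ given by $f_\ell(a)=t_F(a,\ell)$. For a column $f$, put $f(S)=\bigvee_{a\in S}f(a)$. With the conflict-free sets fixed, write $f\sim_xg$ if $f(S)$ and $g(S)$ share a block of $\pi_x$ for every conflict-free $S$. A *crossing pair* of $f$ is an unordered pair of compatible arguments, one of state $\mathsf o$ and one of state $\mathsf i$.

An AF consists of its core, its columns and its loop part. These can be chosen independently, and the conflict-free sets depend on the core alone. Suppose $F$ and $G$ have the same arguments and conflict-free sets, and hence the same $N$ and $L$. Considering $t(S,b)$ separately for $b\in N$ and $b\in L$ gives
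$$F\sim_xG\iff F^\circ\sim_xG^\circ\ \text{ and }\ f_\ell\sim_xg_\ell\text{ for all }\ell\in L.\tag{1}$$
We treat cores first.

**Lemma 1.** *Let $F^\circ$ and $G^\circ$ have the same conflict-free sets.*

1. *$F^\circ\sim_\omega G^\circ$.*
2. *The conditions $F^\circ\sim_xG^\circ$ for $x\in\{\cap,\Delta,\delta\}$ are equivalent.*
3. *If $\pi_x$ separates $\mathsf o$ from $\mathsf i$ and $F^\circ\sim_xG^\circ$, then $F^\circ=G^\circ$.*

*Proof.* For conflict-free $S$ and $b\in N\setminus S$, the state $t(S,b)$ is $0$ iff $S\cup\{b\}$ is conflict-free. So only the restriction of $\pi_x$ to $\{\mathsf o,\mathsf i,\mathsf m\}$ matters, which proves 1 and 2.

For 3, suppose $t_F(a,b)\ne t_G(a,b)$ for some $a,b\in N$. These two states are nonzero and share a block, so they form $\{\mathsf o,\mathsf m\}$ or $\{\mathsf i,\mathsf m\}$. The two states of $(b,a)$ form the other of these sets and also share a block. Then $\mathsf o$ and $\mathsf i$ share a block, a contradiction. ∎

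In particular, $F\sim_{+-}G$ iff $F^*=G^*$. A semantics is therefore verifiable by some class iff it is rational.

**Lemma 2.** *The following statements and their duals hold for columns $f,g$.*

1. *$f\sim_\alpha g$ iff they differ only by exchanging $0$ and $\mathsf i$, and only at arguments compatible with no argument of state $\mathsf o$.*
2. *$f\sim_\beta g$ iff they differ only by exchanging $\mathsf o$ and $\mathsf m$.*
3. *$f\sim_\gamma g$ iff they differ only by exchanging $0$ and $\mathsf m$, and only at arguments compatible with no argument of one-way state.*
4. *$f\sim_\delta g$ iff they have the same arguments of state $0$, the same arguments of state $\mathsf m$, and the same crossing pairs.*

*Proof.* In each case, singletons show that the state of an argument can change only within its block. Assume this from now on, and call $a$ *changed* if $f(a)\ne g(a)$.

1. If a changed $a$ is compatible with some $b$ of state $\mathsf o$, then $\{a,b\}$ has value $\mathsf o$ in one column and $\mathsf m$ in the other. If there is no such pair, a conflict-free set containing a changed argument has no member of state $\mathsf o$. Its two values are then both $\mathsf m$ or both in $\{0,\mathsf i\}$.
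2. A set containing a changed argument has both values in $\{\mathsf o,\mathsf m\}$.
3. If a changed $a$ is compatible with some $b$ of one-way state, then $\{a,b\}$ has a one-way value in one column and value $\mathsf m$ in the other. If there is no such pair, a conflict-free set containing a changed argument has both values in $\{0,\mathsf m\}$.
4. A conflict-free set has value $0$ iff all its members have state $0$. It has value $\mathsf m$ iff it contains an argument of state $\mathsf m$ or a crossing pair. This proves sufficiency, and applying it to two-element sets proves necessity. ∎

We say that $X\subseteq\mathcal M$ *connects* two columns if they are joined by a chain of steps $\sim_\mu$ with $\mu\in X$.

**Example 1.** Let $N$ consist of two compatible arguments, and write columns as pairs. We have $(\mathsf o,0)\not\sim_\alpha(\mathsf o,\mathsf i)$, although $\pi_\alpha$ merges $0$ and $\mathsf i$. However, $\{\alpha,\beta\}$ connects the two columns:
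$$(\mathsf o,0)\sim_\beta(\mathsf m,0)\sim_\alpha(\mathsf m,\mathsf i)\sim_\beta(\mathsf o,\mathsf i).$$

Detours of this kind cause the dependencies between classes.

**Lemma 3.** *The following statements and their duals hold for columns $f,g$.*

1. *If $f\sim_+g$, then $\{\alpha,\beta\}$ connects them.*
2. *If $f\sim_\pm g$, then each of $\{\alpha,\beta'\}$ and $\{\beta',\gamma\}$ connects them.*
3. *If $f\sim_\cap g$, then $\{\alpha,\alpha',\delta\}$ connects them.*
4. *If $f\sim_\Delta g$, then $\{\gamma,\delta\}$ connects them.*
5. *$\{\alpha,\alpha',\beta\}$ connects any two columns.*
6. *If $f\sim_{\alpha'}g$, then $\{\alpha,\delta\}$ connects them. If $f\sim_{\beta'}g$, then $\{\beta,\delta\}$ connects them.*

*Proof.* All steps below are justified by Lemma 2.

1. Use $\beta$ to turn every $\mathsf o$ into $\mathsf m$, and then $\alpha$ to turn every $\mathsf i$ into $0$. The result depends only on the set of arguments with state in $\{\mathsf o,\mathsf m\}$, which is the same for $f$ and $g$.

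2. Both columns have the same set $P$ of arguments of state $\mathsf o$. Let $Z$ be the set of arguments outside $P$ that are compatible with no member of $P$. For $a\notin P\cup Z$, choose a compatible $b\in P$. Then $f(\{a,b\})=\mathsf o$ iff $f(a)=0$, and likewise for $g$. So $f(a)=0$ iff $g(a)=0$.

   Now use $\beta'$ to turn every $\mathsf m$ into $\mathsf i$, and $\alpha$ to give all of $Z$ state $0$. This takes $f$ and $g$ to the same column. So does using $\beta'$ to turn every $\mathsf i$ into $\mathsf m$, and then $\gamma$ to give all of $Z$ state $0$.

3. Singletons show that $f$ and $g$ have the same arguments of state $\mathsf m$. Two-element sets then show that they have the same crossing pairs. In both columns, use $\alpha$ and $\alpha'$ to reset to $0$ all one-way states of arguments in no crossing pair. The results are $\sim_\delta$-equivalent.

4. Both columns have the same set $W$ of arguments of one-way state. A compatible pair within $W$ has a one-way value iff it is not crossing, so the crossing pairs agree. If $a\notin W$ is compatible with $b\in W$, then $f(\{a,b\})$ is one-way iff $f(a)=0$, and likewise for $g$. Hence $f(a)=g(a)$. Let $h$ agree with $f$ on $W$ and with $g$ elsewhere. Then $f\sim_\gamma h\sim_\delta g$.

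5. As in 1, reach a column with states $0$ and $\mathsf m$ only. Use $\beta$ to turn every $\mathsf m$ into $\mathsf o$, and $\alpha'$ to reach the constant column $0$.

6. Reversing a whole column is a $\delta$-step. Reverse $f$, apply the dual of the given step, and reverse again. ∎

**Definition 3.** For $\mu\in\mathcal M$, a *$\mu$-move* passes from an AF $F$ to an AF $G$ with $F\sim_\mu G$ and $F^\bullet=G^\bullet$.

By Lemma 1, only $\delta$-moves and $\omega$-moves can alter the core.

**Proposition 1.** *Two AFs $F,G$ are joined by a sequence of moves from $K_x$ iff $F\sim_xG$ and $F^\bullet=G^\bullet$.*

*Proof.* Necessity holds because $\mu\succeq x$ for all $\mu\in K_x$. Sufficiency is immediate if $x\in\mathcal M$ or $x={+-}$.

In the other cases, (1) allows us to change the core and each column separately. By Lemma 1, the cores are equal for $x\in\{+,-,\pm,\mp\}$. One $\delta$-move changes $F^\circ$ into $G^\circ$ for $x\in\{\cap,\Delta\}$, and one $\omega$-move does so for $x=\epsilon$. The columns are then changed one at a time by parts 1–5 of Lemma 3 and their duals. ∎

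## Exact Verifiability

We can now describe a semantics by the moves it does not notice.

**Definition 4.** The *type* $T(\sigma)$ of a semantics $\sigma$ is the set of all $\mu\in\mathcal M$ such that every $\mu$-move preserves the $\sigma$-extensions.

Applying Proposition 1 to $F^*$ and $G^*$ shows that, for rational $\sigma$,
$$\sigma\text{ is }x\text{-verifiable}\iff K_x\subseteq T(\sigma).\tag{2}$$
It remains to determine which types occur.

**Definition 5.** A set $X\subseteq\mathcal M$ is *closed* if it satisfies the following conditions.

- **(C1)** If $\delta\in X$, then $\alpha\in X\Leftrightarrow\alpha'\in X$, and $\beta\in X\Leftrightarrow\beta'\in X$.
- **(C2)** If $\beta'\in X$, then $\alpha\in X\Leftrightarrow\gamma\in X$. If $\beta\in X$, then $\alpha'\in X\Leftrightarrow\gamma\in X$.
- **(C3)** If $\alpha,\alpha'\in X$, then $\beta\in X\Leftrightarrow\beta'\in X$.
- **(C4)** If $\omega\in X$, then $\beta,\beta',\delta\in X$.

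Three closed sets will play a special role:
$$K_{\rm cr}=\{\alpha,\alpha',\gamma,\delta\},\qquad K_{\rm out}=\{\alpha,\alpha',\beta,\beta',\gamma\},\qquad K_{\rm mut}=\mathcal M\setminus\{\omega\}.$$

| closed set $X$ | $\preceq$-minimal $x$ with $K_x\subseteq X$ | $X$ as an intersection |
|---|---|---|
| $\{\alpha,\alpha'\}$ | ${+\pm},\ {-\mp}$ | $K_\cap\cap K_{\rm out}$ |
| $\{\alpha,\gamma\}$ | ${+\pm},\ {\pm\mp}$ | $K_\pm\cap K_{\rm cr}$ |
| $\{\alpha',\gamma\}$ | ${-\mp},\ {\pm\mp}$ | $K_\mp\cap K_{\rm cr}$ |
| $\{\alpha,\alpha',\gamma\}$ | ${+\pm},\ {-\mp},\ {\pm\mp}$ | $K_{\rm cr}\cap K_{\rm out}$ |
| $\{\alpha,\alpha',\gamma,\delta\}$ | $\cap,\ \Delta$ | $K_{\rm cr}$ |
| $\{\beta,\beta'\}$ | ${+\mp},\ {-\pm}$ | $K_\cup\cap K_{\rm out}$ |
| $\{\beta,\beta',\delta\}$ | ${+\mp},\ {-\pm},\ {\cap\cup}$ | $K_\cup\cap K_{\rm mut}$ |
| $\{\alpha,\alpha',\beta,\beta',\gamma\}$ | $+,\ -,\ \pm,\ \mp$ | $K_{\rm out}$ |
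| $\{\alpha,\alpha',\beta,\beta',\gamma,\delta\}$ | $+,\ -,\ \pm,\ \mp,\ \cap,\ \Delta$ | $K_{\rm mut}$ |

*Table 2: The nine closed sets that do not appear in Table 1.*

**Proposition 2.** *The type of every semantics is closed. There are 24 closed sets: the 15 sets $K_x$ of Table 1 and the nine sets of Table 2.*

*Proof.* Moves of kinds $\alpha,\alpha',\beta,\beta',\gamma$ alter only columns, so they can be simulated one column at a time. Thus (C1) follows from Lemma 3(6), and (C3) from Lemma 3(5), together with their duals. Since $\alpha,\gamma\succeq\pm$, condition (C2) follows from Lemma 3(2) and its dual. Condition (C4) holds because every $\beta$-, $\beta'$- or $\delta$-move is an $\omega$-move.

We count the closed sets $X$ according to their intersection with $\{\beta,\beta'\}$.

- Suppose $X$ contains neither. Then $X\subseteq\{\alpha,\alpha',\gamma,\delta\}$, subject only to (C1). There are eight such sets without $\delta$ and four with $\delta$.
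- Suppose $X$ contains $\beta$ but not $\beta'$. Then $\delta,\omega\notin X$, and (C2) and (C3) leave $\{\beta\}$, $\{\alpha,\beta\}$ and $\{\alpha',\beta,\gamma\}$. The dual case gives three more sets.
- Suppose $X$ contains both. Then it contains all or none of $\alpha,\alpha',\gamma$, and its intersection with $\{\delta,\omega\}$ is $\emptyset$, $\{\delta\}$ or $\{\delta,\omega\}$. This gives six sets.

These $12+6+6$ sets are the ones in the two tables. ∎

Next we show that there are no further dependencies, even for semantics with good structural properties. As with stage semantics (Verheij 1996), we select naive extensions by maximizing information about their neighborhoods.

**Proposition 3.** *For every closed $X$ there is a rational semantics $\sigma_X$ of type $X$ such that*

1. *$\emptyset\ne\sigma_X(F)\subseteq \mathit{na}(F)$ for all $F$;*
2. *$\sigma_X$ commutes with renaming of arguments;*
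3. *$\sigma_X(F\cup G)=\{S\cup S'\mid S\in\sigma_X(F),\,S'\in\sigma_X(G)\}$ whenever $A(F)\cap A(G)=\emptyset$.*

*Proof.* For $S\in \mathit{cf}(F)$, define ten *counters*.

- For each basic $x\neq\epsilon$, let $n_x(F,S)$ count the pairs $(a,\ell)\in S\times L$ with $t_F(a,\ell)\in D_x$.
- Let $n_{\rm cr}(F,S)$ count the crossing pairs contained in $S$, summed over all columns.
- Let $n_{\rm out}(F,S)$ count the attacks from $S$ to $N$.
- Let $n_{\rm mut}(F,S)$ count the mutually attacking pairs in $S\times N$.

No counter depends on attacks between distinct members of $L$. Moreover, each counter $n_j$ is preserved by all moves from $K_j$. For $n_x$, this follows by applying $\sim_x$ to singletons. For $n_{\rm cr}$, Lemma 2 shows that moves from $K_{\rm cr}$ preserve crossing pairs. Moves from $K_{\rm out}$ preserve the core, and $\delta$-moves preserve mutual attacks. This covers $n_{\rm out}$ and $n_{\rm mut}$.

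Call $n_j$ *active* if $X\subseteq K_j$. List the active counters in a fixed order, and let $\sigma_X(F)$ consist of the naive extensions with lexicographically greatest counter vector. This semantics is rational, satisfies 1 and 2, and has $X\subseteq T(\sigma_X)$. Property 3 holds because it holds for $\mathit{na}$, the counters add over disjoint unions, and the lexicographic order is invariant under translation.

Now let $\mu\notin X$. We show that $\mu\notin T(\sigma_X)$. Every closed set is an intersection of some of the ten sets $K_j$. For Table 2, see its last column. For Table 1, use $K_{x_1x_2}=K_{x_1}\cap K_{x_2}$, with $K_\epsilon$ as the empty intersection. So some active counter $n_j$ has $\mu\notin K_j$.

Suppose first that $\mu\ne\omega$. Then $j\neq{\rm mut}$, and there are three cases.

*Case $j=x$ is basic.* The two states $s,s'$ merged by $\pi_\mu$ are separated by $D_x$. Take mutually attacking arguments $a,b$ and a self-attacking $\ell$ with $t(a,\ell)=t(b,\ell)=s$. By symmetry, both $\{a\}$ and $\{b\}$ are extensions. There are no compatible pairs, so changing $t(b,\ell)$ to $s'$ is a $\mu$-move. Afterwards $n_x$ distinguishes $\{a\}$ from $\{b\}$, and only one of them is an extension.

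*Case $j={\rm cr}$.* Here $\mu\in\{\beta,\beta'\}$. Let the core consist of $a_1,a_2,b_1,b_2$, with a mutual attack between each $a_p$ and each $b_q$. Add one self-attacking argument whose column gives $a_1,b_1$ state $\mathsf o$ and $a_2,b_2$ state $\mathsf i$. By symmetry, both $\{a_1,a_2\}$ and $\{b_1,b_2\}$ are extensions. Change the state of $b_1$ (if $\mu=\beta$) or of $b_2$ (if $\mu=\beta'$) to $\mathsf m$. This $\mu$-move destroys one of the two crossing pairs, so only one extension remains.

*Case $j={\rm out}$.* Here $\mu=\delta$. The two-argument AFs $a\to b$ and $b\to a$ differ by a $\delta$-move, and all other counters vanish on them. Their unique extensions are $\{a\}$ and $\{b\}$, respectively.

Finally, let $\mu=\omega$. If $\delta\notin X$, we have just shown $\delta\notin T(\sigma_X)$, and (C4) gives $\omega\notin T(\sigma_X)$. If $\delta\in X$, then $n_{\rm mut}$ is active and $n_{\rm out}$ is not. Take three arguments $a,b,c$ with all attacks between distinct arguments. All three singletons are extensions. Deleting $a\to c$ and $b\to c$ is an $\omega$-move by Lemma 1, and afterwards only $\{a\}$ and $\{b\}$ are extensions. ∎

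We arrive at the main theorem.

**Theorem 2.** *A set of verification classes is the set of exact classes of some rational semantics iff it is one of the 15 singletons or one of the nine sets in the middle column of Table 2. Each of these 24 sets is attained by a rational semantics with properties 1–3 of Proposition 3. In particular, the possible numbers of exact classes of a rational semantics are $1,2,3,4$ and $6$.*

*Proof.* By (2), the exact classes of a rational $\sigma$ are the $\preceq$-minimal $x$ with $K_x\subseteq T(\sigma)$. By Propositions 2 and 3, the types of rational semantics are precisely the closed sets. If $T(\sigma)=K_y$ for a function $y$ from Table 1, the condition $K_x\subseteq T(\sigma)$ says $x\succeq y$, so $y$ is the only exact class. For the other nine types, comparison with Table 1 gives the middle column of Table 2. ∎

Both unique and non-unique exact classes occur among established semantics. BLW (Figure 2) show that the following classes are exact:

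| class | semantics |
|---|---|
| $\epsilon$ | naive |
| $+$ | stable, stage |
| $\mp$ | admissible, preferred, ideal |
| $+\mp$ | semi-stable, eager |
| $-\pm$ | grounded, strongly admissible |
| $+-$ | complete |

**Corollary 1.** *Each of these eleven semantics has only one exact class.*

*Proof.* Neither $\epsilon$ nor $+-$ appears in the middle column of Table 2. Every row in which $+$, $\mp$, $+\mp$ or $-\pm$ appears there has $\beta,\beta'\in X$. For the remaining nine semantics it therefore suffices to exclude $\beta$ or $\beta'$ from the type.

Let $a$ and $b$ attack each other, and let a self-attacking $\ell$ attack both. Only $\emptyset$ is admissible, and the stage extensions are $\{a\}$ and $\{b\}$. Adding $a\to\ell$ is a $\beta'$-move. It makes $\{a\}$ the only nonempty admissible set and the only stable and stage extension. This settles all cases except the grounded and strongly admissible semantics.

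For those two, take the AF with attacks $a\to\ell$ and $\ell\to\ell$. The $\beta$-move that adds $\ell\to a$ removes the extension $\{a\}$. ∎

**Corollary 2.** *The exact classes of weakly admissible semantics, and those of weakly preferred semantics, are precisely $+$, $-$, $\pm$ and $\mp$.*

*Proof.* Baumann, Brewka and Ulbricht (2020) show that $\mathit{ad}^w(F)=\mathit{ad}^w(F^\circ)$. This also follows by induction on $|A(F)|$, since $(F^S)^\circ=(F^\circ)^S$ for conflict-free $S$. Hence both types contain $K_{\rm out}$. The $\delta$-move from $a\to b$ to $b\to a$ changes the weakly admissible sets from $\emptyset,\{a\}$ to $\emptyset,\{b\}$. So both types equal $K_{\rm out}$. ∎

We now enlarge the hierarchy to obtain least classes. For verifiability it only matters which AFs a class fails to distinguish, so we may specify a class as an equivalence relation.

**Definition 6.** For closed $X$, write $F\approx_XG$ if $F^*$ and $G^*$ are joined by a sequence of moves from $X$. A semantics $\sigma$ is *$X$-verifiable* if $F\approx_XG$ implies $\sigma(F)=\sigma(G)$.

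By Proposition 1, $\approx_{K_x}$ equals $\sim_x$ for each of the 15 functions $x$. The nine new classes can also be described without reference to sequences of moves.

**Definition 7.** For $X$ from Table 2, the *kernel* $k_X(F)$ is obtained from $F^*$ by modifying every column as follows.

- (a) If $\alpha,\beta\in X$, reset all states to $0$.
- (b) If $\beta\in X$ and $\alpha\notin X$, turn all nonzero states into $\mathsf m$.
- (c) If $\beta\notin X$, proceed in two stages. First, at arguments in no crossing pair, reset $\mathsf i$ to $0$ if $\alpha\in X$, and reset $\mathsf o$ to $0$ if $\alpha'\in X$. Second, if $\gamma\in X$, reset $\mathsf m$ to $0$ at every argument that is now compatible with no argument of one-way state.

**Proposition 4.** *Let $X$ be from Table 2. If $\delta\notin X$, then $F\approx_XG$ iff $k_X(F)=k_X(G)$. If $\delta\in X$, then $F\approx_XG$ iff $k_X(F)\sim_\delta k_X(G)$.*

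*Proof.* We have $F\approx_Xk_X(F)$, by Lemma 3(5) in case (a) and by Lemma 2 in cases (b) and (c). So the kernel conditions are sufficient. For necessity, we check that a move from $X\setminus\{\delta\}$ preserves the kernel, and that a $\delta$-move preserves it up to $\sim_\delta$ when $\delta\in X$.

For the core this follows from Lemma 1 and (1), since $\omega\notin X$. For the columns, case (a) is trivial. In case (b) we have $X\subseteq\{\beta,\beta',\delta\}$, and these moves preserve the set of arguments of state $0$.

Consider case (c). An $\alpha$- or $\alpha'$-move from $X$ preserves the crossing pairs and changes only arguments outside them. The first stage erases its effect. A $\gamma$-move does not affect the first stage. It changes only arguments compatible with no argument of one-way state, so the second stage erases its effect. If $\delta\in X$, then $X=K_{\rm cr}$. Two $\sim_\delta$-equivalent columns have the same arguments of state $0$, arguments of state $\mathsf m$, and crossing pairs. Both stages therefore reset the same arguments in them, and the results are $\sim_\delta$-equivalent by Lemma 2(4). ∎

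**Theorem 3.**

1. *The 24 relations $\approx_X$ are distinct, and ${\approx_X}\subseteq{\approx_{X'}}$ iff $X\subseteq X'$.*
2. *A rational semantics $\sigma$ is $X$-verifiable iff $X\subseteq T(\sigma)$. Thus $\approx_{T(\sigma)}$ is the least informative of the 24 classes that verify $\sigma$.*
3. *Let a family of equivalence relations on AFs contain the 15 relations $\sim_x$. Suppose that, for every rational semantics, one of the members verifying it contains all the others verifying it. Then the family has at least 24 members.*

*Proof.* A $\mu$-move from $F$ to $G$ yields a $\mu$-move from $F^*$ to $G^*$. So the equivalence in 2 follows from the definitions, and $T(\sigma)$ is closed by Proposition 2.

In 1, one direction is clear. If ${\approx_X}\subseteq{\approx_{X'}}$, then $\sigma_{X'}$ is $X$-verifiable, and hence $X\subseteq T(\sigma_{X'})=X'$.

For 3, let $E$ be the largest member verifying a rational $\sigma$. Then $\sigma$ is $x$-verifiable iff ${\sim_x}\subseteq E$. Thus $E$ determines $T(\sigma)$, and the 24 semantics $\sigma_X$ require 24 different members. ∎

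## Non-Rational Semantics

None of the classes considered so far sees the attacks between distinct self-attacking arguments. To cover arbitrary semantics, we apply a second neighborhood function $y$ to the singletons of the loop part. That is, we also reveal
$$\{(\ell,\mathfrak r^y(\{\ell\}^+_{F^\bullet},\{\ell\}^-_{F^\bullet}))\mid\ell\in L\}.$$
Write $F\simeq_yG$ if these sets agree. Equivalently, $F$ and $G$ have the same set $L$, and $t_F(\ell,\ell')$ and $t_G(\ell,\ell')$ share a block of $\pi_y$ for all distinct $\ell,\ell'\in L$.

Both orders of each pair are tested. Hence replacing $\pi_y$ by its coarsest common refinement with its reversal does not change $\simeq_y$. It therefore suffices to consider the seven functions fixed by reversal:
$$Y=\{\epsilon,\ \cap,\ \cup,\ \Delta,\ {\pm\mp},\ {\cap\cup},\ {+-}\}.$$

**Definition 8.** Let $X$ be closed and $y\in Y$. A semantics $\sigma$ is *$(X,y)$-verifiable* if $F\approx_XG$ and $F\simeq_yG$ together imply $\sigma(F)=\sigma(G)$.

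For $y=\epsilon$ this is $X$-verifiability. The classes of BLW are thus the pairs $(K_x,\epsilon)$.

**Theorem 4.** *For every semantics $\sigma$ there is a unique $y(\sigma)\in Y$ such that, for all closed $X$ and all $y\in Y$,*
$$\sigma\text{ is }(X,y)\text{-verifiable}\iff X\subseteq T(\sigma)\text{ and }y\succeq y(\sigma).$$
*The semantics is rational iff $y(\sigma)=\epsilon$. Each of the $24\cdot7=168$ pairs equals $(T(\sigma),y(\sigma))$ for some semantics with properties 1 and 2 of Proposition 3.*

*Proof.* Call $y\in Y$ *sufficient* if replacing the loop part of an AF by a $\simeq_y$-equivalent one never changes its $\sigma$-extensions.

If $\sigma$ is $(X,y)$-verifiable, then clearly $X\subseteq T(\sigma)$ and $y$ is sufficient. Conversely, assume these two conditions, and let $F\approx_XG$ and $F\simeq_yG$. Carry out the moves leading from $F^*$ to $G^*$ with the loop part $F^\bullet$ in place, and then replace $F^\bullet$ by $G^\bullet$. No step changes the extensions, so $\sigma$ is $(X,y)$-verifiable.

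The function $+-$ is sufficient, and every member of $Y$ above a sufficient one is sufficient. Let $y_1,y_2$ be sufficient, and let $\pi_y$ be the finest common coarsening of $\pi_{y_1}$ and $\pi_{y_2}$. It is fixed by reversal, so $y\in Y$. The state of one pair $(\ell,\ell')$ can be changed to any state in its $\pi_y$-block through changes within blocks of $\pi_{y_1}$ or $\pi_{y_2}$. These partitions are fixed by reversal, so each change also keeps the state of $(\ell',\ell)$ within its block, and thus preserves the extensions. Treating the pairs one at a time shows that $y$ is sufficient. Hence there is a least sufficient function $y(\sigma)$. It is $\epsilon$ iff $\sigma$ is rational.

To realize a given pair $(X,y)$, let $H$ have four self-attacking arguments $u,v,w,z$ and the further attacks $u\to v$, $v\to w$, $w\to z$ and $z\to w$. Put $\psi(F)=1$ if $F^\bullet$ is $\simeq_y$-equivalent to a renamed copy of $H$, and $\psi(F)=0$ otherwise. Define $\sigma$ like $\sigma_X$, with the additional counter $\psi(F)\cdot|S|$ placed first.

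This semantics has properties 1 and 2 and is $(X,y)$-verifiable. It agrees with $\sigma_X$ on AFs with at most one self-attacking argument. These include all witnesses in the proof of Proposition 3, so $T(\sigma)=X$.

Let $y'\in Y$ with $y'\not\succeq y$. Then $\pi_{y'}$ merges two states $s,s'$ that $\pi_y$ separates. We construct $H'\simeq_{y'}H$ with $\psi(H')=0$. Observe that a partition from $Y$ either merges $\mathsf o$ and $\mathsf i$ or has both as singleton blocks.

- Suppose $\{s,s'\}=\{\mathsf o,\mathsf i\}$. Then $\simeq_y$ preserves the one-way attacks. Obtain $H'$ by reversing $v\to w$. Its two one-way attacks do not form a directed path, so $\psi(H')=0$.
- Otherwise, $s$ and $s'$ remain separated in the partition obtained from $\pi_y$ by merging the blocks of $\mathsf o$ and $\mathsf i$. Each unordered pair of self-attacking arguments determines a block of this partition. The number of pairs per block is invariant under renaming and under $\simeq_y$. All four states occur in $H$, so we can obtain $H'$ by changing one pair from state $s$ to $s'$. This changes the numbers, so $\psi(H')=0$.

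Add a disjoint path $p\to q\to r$ to both $H$ and $H'$. The naive extensions are $\{p,r\}$ and $\{q\}$, and all ten original counters agree on these two sets. So $\sigma$ selects only $\{p,r\}$ in the first AF and both sets in the second. Thus $y'$ is not sufficient, and $y(\sigma)=y$. ∎

Gaggl and Woltran (2013) showed that distinct AFs are never strongly equivalent under cf2. The next result is an analogue for verifiability.

**Proposition 5.** *Among the 168 classes, cf2 is verifiable only by $(\emptyset,{+-})$, which determines the entire AF.*

*Proof.* We use AFs with core $a\to b$. They have no compatible pairs, so changing one entry of a column within a block of $\pi_\mu$ is a $\mu$-move. If such an AF is strongly connected, its cf2 extensions are $\{a\}$ and $\{b\}$. If it is *acyclic*, by which we mean that its only cycles are self-attacks, its only cf2 extension is $\{a\}$.

Let $L=\{\ell\}$ and $t(b,\ell)=\mathsf o$. The AF is acyclic for $t(a,\ell)\in\{0,\mathsf o\}$ and strongly connected for $t(a,\ell)\in\{\mathsf i,\mathsf m\}$. This excludes $\alpha,\beta,\gamma,\delta,\omega$ from the type.

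Next let $L=\{\ell\}$ and $t(a,\ell)=\mathsf i$. The AF is acyclic for $t(b,\ell)\in\{0,\mathsf i\}$ and strongly connected for $t(b,\ell)\in\{\mathsf o,\mathsf m\}$. This excludes $\alpha'$ and $\beta'$, so $T(\mathit{cf2})=\emptyset$.

Finally, let $L=\{\ell,\ell'\}$ and take the path $\ell'\to a\to b\to\ell$. The AF is acyclic for $t(\ell,\ell')\in\{0,\mathsf i\}$ and strongly connected for $t(\ell,\ell')\in\{\mathsf o,\mathsf m\}$. Every member of $Y$ other than $+-$ merges $0$ with $\mathsf m$ or $\mathsf o$ with $\mathsf i$. Hence $y(\mathit{cf2})={+-}$. ∎

## Conclusions

We have strengthened the existence theorem of BLW to a complete classification on finite AFs. Rational semantics fall into precisely 24 types, and the type determines all classes that verify a semantics. Nine types have several exact classes, and weak admissibility belongs to one of them. The hierarchy of 24 classes is a smallest extension in which every rational semantics has a least class. Its product with seven classes for the loop part provides least classes for all semantics.

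The semantics we used to realize all types select naive extensions and were constructed for this purpose. It remains open which types survive further requirements, such as admissibility, directionality or SCC-recursiveness.
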